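# Network-to-Scalar Decoupling of Strategic Communication with Weakly Dependent Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munif, Couthures, Varma, Lasaulce and Başar proved that a public-broadcast game on an influence network splits into scalar cheap talk games when opinions are independent draws from one symmetric prior. We extend this reduction of the stage game to dependent, heterogeneous and asymmetric opinions, with fully Bayesian receivers. Dependence is measured by the Lipschitz constant $\varepsilon$ of the interaction term in the log-density. Suppose that the one-agent factors of the prior are positive, continuous and log-concave, and that all senders are persuasive, with exaggeration factors above one. Then every equilibrium, including randomized and non-monotone ones, lies within $O(\varepsilon)$ of a product of scalar equilibria. If the first and second derivatives of the interaction are small, the interval equilibria correspond one-to-one to products of scalar interval equilibria. The constants depend only on the smallest influence weight and the exaggeration factors, not on the number of agents or messages. Three-agent examples show that the smallness condition has the right order for small weights and large exaggeration. Finally, for smooth positive affiliated priors, two-bin equilibria exist on every network when $\varepsilon\le1$, and the constant $1$ is sharp.

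**Index Terms.** Cheap talk, correlated types, network games, opinion dynamics, quantization.

## I. Introduction

Models of opinion formation must specify what an agent learns about its neighbors. In DeGroot averaging it sees their opinions [2], while in continuous-opinion discrete-action models it sees only a coarse stance [3]. Munif et al. [1] derived such rules from a game in which every agent broadcasts one message to pull its audience toward its own opinion. Their main result [1, Theorem 2] says that this game decouples into one cheap talk game per sender, in which the graph appears only through an exaggeration factor $\xi_i$.

That theorem assumes independent opinions with a common symmetric law. Neighbors, however, share sources of information, and dependence affects both sides of the reduction. A receiver interprets each message in the light of its own opinion and of its other messages, so the audience no longer has a common decoder. A sender's opinion predicts what its audience will hear elsewhere, so its incentives depend on the other senders' codes.

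The scalar games are well understood. Interval equilibria go back to Crawford and Sobel [4], and state-dependent bias was studied in [5], [6]. Outward bias permits any number of intervals [6], a structure that also arises for two senders with independent states in [7]. Log-concavity yields uniqueness for a given number of intervals [8], [9], as it does for optimal quantizers [10], and we use this idea. Cheap talk on networks is studied in [11]–[13], and truthful reporting of correlated signals in [12], [14]. The recent continuous-type network model [13] keeps types independent.

Closest to our question is the work on one sender facing a privately informed receiver. Chen [15] found non-monotone equilibria. Moreno de Barreda [16] studied partition equilibria and showed that the receiver's signal can eliminate communication. With binary states and state-independent sender preferences, even an infinitesimal signal can destroy the sender's best equilibrium [17]. Stability under dependence therefore cannot be taken for granted, particularly since the codes of [1] have arbitrarily narrow bins. We ask: *How much of the network-to-scalar reduction survives when opinions are dependent?*

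Our contributions are the following.

1) We bound the error in a sender's scalar objective by a multiple of $\varepsilon$ times the Wasserstein distance between the posteriors it compares. At $\varepsilon=0$ this recovers [1, Theorem 2].

2) For log-concave factors and persuasive senders with $\xi_i>1$, we prove that every equilibrium is within $O(\varepsilon)$ of a product of scalar equilibria. Under a smallness condition on two derivatives, each choice of bin counts, finite or infinite, gives exactly one interval equilibrium.

3) We show by examples that the order of the smallness condition and of the displacement of thresholds cannot be improved, and that the one-to-one correspondence must be restricted to interval equilibria.

4) For smooth positive affiliated priors, without log-concavity, we find the exact dependence level up to which two-bin equilibria are guaranteed.

**Notation.** Let $I=[-1,1]$. We write $\nu(f)=\int f\,d\nu$ and identify a point of $I$ with the unit mass at that point. The Wasserstein distance $D(\nu,\nu')$ is the supremum of $\nu'(f)-\nu(f)$ over 1-Lipschitz $f$. The means of $\nu,\nu'$ are denoted by $r,r'$, and $\bar r=(r+r')/2$. Vectors carry the supremum norm.

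## II. Opinion Formation with Dependent Opinions

### A. Protocol and Agent Objectives

The network and the costs are those of [1]. There are $N$ agents and a row-stochastic matrix $\boldsymbol W=[w_{ki}]$ with zero diagonal. Agent $k$ has sources $S_k=\{j:w_{kj}>0\}$, and agent $i$ has audience $A_i=\{k:w_{ki}>0\}$. Let $\underline w$ be the smallest positive entry of $\boldsymbol W$, so that $|S_k|\le1/\underline w$.

Each agent $i$ observes its opinion $x_i\in I$ and broadcasts $m_i\in I$. It then sees the messages of its sources and chooses $z_i\in I$, at cost
$$
\alpha_i(z_i-x_i)^2+(1-\alpha_i)\Big(z_i-\sum_jw_{ij}x_j\Big)^2+\beta_i\sum_{k\in A_i}(z_k-x_i)^2. \tag{1}
$$
Here $\alpha_i\in[0,1)$ and $\beta_i\ge0$. The agent is *persuasive* if $\beta_i>0$. Put $\widetilde w_{ki}=(1-\alpha_k)w_{ki}$.

### B. The Dependence Coefficients

**Standing Assumption 1.** Every audience is nonempty. The opinions have joint density
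$$
p(\boldsymbol x)\propto e^{H(\boldsymbol x)}\prod_{i=1}^N\phi_i(x_i), \tag{2}
$$
where the $\phi_i$ are probability densities on $I$ and $H\in C^1(I^N)$.

We call $\prod_i\phi_i$ the *reference prior*. Define
$$
\varepsilon=\max_i\sup|\partial_iH|,\qquad
\bar\varepsilon=\max\Big\{\varepsilon,\ \max_k\max_{i\in S_k}\sum_{j\in S_k}\sup|\partial_i\partial_jH|\Big\},
$$
the latter when $H\in C^2$. Every positive $C^1$ density has the form (2). The setting of [1] is $H=0$ with identical symmetric $\phi_i$.

**Remark 1 (Examples).** If $H=\sum_{i<j}\Omega_{ij}x_ix_j$ with $\Omega$ symmetric, as for truncated Gaussian priors, then $\varepsilon=\bar\varepsilon=\max_i\sum_{j\ne i}|\Omega_{ij}|$. Alternatively, let opinions be independent given a hidden shock $\vartheta\in[-\eta,\eta]$, with densities proportional to $e^{\vartheta x}\phi_i(x)$. Then $\partial_iH$ and $\partial_i\partial_jH$ are the posterior mean and variance of $\vartheta$. Hence, for every $N$, we have $\varepsilon\le\eta$, and also $\bar\varepsilon\le\eta$ when $\eta\le\underline w$.

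## III. Strategic Network Communication under Dependence

### A. Strategies and Equilibrium Concept

An encoder is a Markov kernel from $I$ to $I$, and different agents randomize independently. An update policy is a Borel function of the agent's opinion and received messages.

**Definition 1 (Perfect Bayesian equilibrium).** A profile is a PBE if the following hold.

1) For every $k$, almost surely,
$$
z_k=\alpha_kx_k+\sum_j\widetilde w_{kj}\,\mathbb E[x_j\mid x_k,\boldsymbol m_{S_k}]. \tag{3}
$$

2) For every persuasive $i$, the message $m_i$ almost surely minimizes $\sum_{k\in A_i}\mathbb E[(z_k-x_i)^2\mid x_i]$, given the other policies.

The update (3) is the unique minimizer of the conditional expectation of (1).

Let $\nu_j^m$ be the law of $x_j$ given $m_j=m$ under the *reference* prior, and let $\mu_j(m)$ be its mean. By Bayes' rule, the true posterior of receiver $k$ is the tilt by $e^H$ of a product measure. The factors are the unit mass at $x_k$, the measures $\nu_j^{m_j}$ for $j\in S_k$, and $\phi_j$ for the remaining $j$.

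Fix a sender $i$ and the other encoders. For any probability measure $\nu$ on $I$, let $z_k(\nu)$ be the update computed with $\nu$ as the $i$th factor, and set
$$
J_i(x,\nu)=\sum_{k\in A_i}\mathbb E\big[(z_k(\nu)-x)^2\mid x_i=x\big].
$$
An encoder profile belongs to a PBE if and only if each persuasive $i$ has a set $\mathcal M_i$ of messages, of probability one, such that
$$
J_i(x,\nu_i^m)\le J_i(x,\nu_i^{m'})\qquad\text{for all }m,m'\in\mathcal M_i,\ x\in\operatorname{supp}\nu_i^m. \tag{4}
$$
Indeed, the true and reference laws have the same null sets. By Fubini's theorem, almost every $m$ therefore gives the loss $J_i(\cdot,\nu_i^m)$, and necessity follows by continuity in $x$. For sufficiency, let receivers treat all messages outside $\mathcal M_i$ as one fixed message inside it.

We identify equilibria that differ only on null sets, off the path, or in the names of messages. An *interval encoder* has finitely or countably many disjoint open intervals, called *bins*, of total length 2. It sends one message on each bin, and different messages on different bins. An *interval PBE* uses only such encoders.

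### B. The Encoding Problem

Let $\bar x_j$ be the mean of $\phi_j$, and put $b_{ki}=\alpha_k\bar x_k+\sum_{j\ne i}\widetilde w_{kj}\bar x_j$. With sums over $k\in A_i$, define
$$
s_i=\sum_k\widetilde w_{ki},\qquad
\xi_i=\frac{s_i}{\sum_k\widetilde w_{ki}^2},\qquad
\theta_i=\frac1{\xi_i},\qquad
\delta_i=\frac{\sum_k\widetilde w_{ki}b_{ki}}{\sum_k\widetilde w_{ki}^2}.
$$
The number $\xi_i\ge1$ is the exaggeration factor of [1]. The function
$$
\chi_i(r)=\theta_i(r+\delta_i)=\frac1{s_i}\sum_k\widetilde w_{ki}(\widetilde w_{ki}r+b_{ki}) \tag{5}
$$
maps $I$ into $I$.

**Definition 2 (Scalar game).** In $\Gamma_i$, the sender's type $x$ has density $\phi_i$, the receiver chooses the posterior mean $y$, and the sender's loss is $(y-\xi_ix+\delta_i)^2$.

In $\Gamma_i$, the loss from $r$ minus the loss from $r'$ equals $2\xi_i(r'-r)(x-\chi_i(\bar r))$.

**Theorem 1 (Encoding reduction under dependence).** *For any encoders, the Bayesian updates satisfy*
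$$
\Big|z_k-\alpha_kx_k-\sum_j\widetilde w_{kj}\mu_j(m_j)\Big|\le\varepsilon. \tag{6}
$$
*If $\varepsilon\le\underline w/4$, then for all $i,x,\nu,\nu'$,*
$$
\left|\frac{J_i(x,\nu)-J_i(x,\nu')}{2s_i}-(r'-r)\big(x-\chi_i(\bar r)\big)\right|\le\frac{16\varepsilon}{\underline w}\,D(\nu,\nu'). \tag{7}
$$

*Proof.* We repeatedly use $|\operatorname{Cov}(f,g)|\le\sup|f|\sup|g|$.

Tilt any product measure by $e^H$. Its $j$th marginal is then tilted by $e^h$, where $h(0)=0$ and $h'(u)=\mathbb E[\partial_jH\mid x_j=u]$. Thus $|h|,|h'|\le\varepsilon$. Along the tilts $e^{sh}$, $0\le s\le1$, the mean of a function $f(x_j)$ has derivative $\operatorname{Cov}(f,h)$. So if $|f|\le1$, tilting changes its mean by at most $\varepsilon$. This proves (6), for arbitrary factors.

Put $\Delta_k=z_k(\nu')-z_k(\nu)$ and $\bar z_k=(z_k(\nu)+z_k(\nu'))/2$. Then
$$
J_i(x,\nu)-J_i(x,\nu')=2\sum_{k\in A_i}\mathbb E\big[\Delta_k(x-\bar z_k)\mid x_i=x\big]. \tag{8}
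$$
Apply the tilting bound to the law given $x_i=x$, with the functions $x_k$ and $\mathbb E[\mu_j(m_j)\mid x_j]$. Their reference means are $\bar x_k$ and $\bar x_j$. Together with (6), this gives
$$
\big|\mathbb E[\bar z_k\mid x_i=x]-\widetilde w_{ki}\bar r-b_{ki}\big|\le2\varepsilon. \tag{9}
$$

Next fix $x_k$ and the other messages, and let $\psi(u)=z_k(u)$ for $u\in I$. Then
$$
\psi'(u)=\widetilde w_{ki}+\operatorname{Cov}\Big(\sum_{j\ne i}\widetilde w_{kj}x_j,\ \partial_iH\Big),\qquad
z_k(\nu)=\frac{\nu(\psi e^h)}{\nu(e^h)}. \tag{10}
$$
The covariance is taken under the posterior with $x_i=u$, and $h$ is as above. In particular, $|\psi'/\widetilde w_{ki}-1|\le\rho:=\varepsilon(1-\underline w)/\underline w$.

For $\nu_s=(1-s)\nu+s\nu'$ we have
$$
\frac{d}{ds}z_k(\nu_s)=(\nu'-\nu)(f_s),\qquad f_s=\frac{(\psi-z_k(\nu_s))e^h}{\nu_s(e^h)}.
$$
Since $|\psi-z_k(\nu_s)|\le2(1+\rho)\widetilde w_{ki}$,
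$$
|f_s'/\widetilde w_{ki}-1|\le e^{2\varepsilon}(1+\rho)(1+2\varepsilon)-1\le e^{4\varepsilon/\underline w}-1\le7\varepsilon/\underline w.
$$
Hence $|\Delta_k-\widetilde w_{ki}(r'-r)|\le7(\varepsilon/\underline w)\widetilde w_{ki}D(\nu,\nu')$. Insert this and (9) into (8), and use (5), $|x-\bar z_k|\le2$ and $|r'-r|\le D(\nu,\nu')$. The error is at most $(14\varepsilon/\underline w+2\varepsilon)D(\nu,\nu')$. ∎

**Corollary 1 (Independent opinions).** *If $\varepsilon=0$, an encoder profile belongs to a PBE if and only if every persuasive sender $i$ uses an equilibrium encoder of $\Gamma_i$.*

This follows from (4) and (7). For symmetric $\phi_i$ all $\delta_i$ vanish, which gives [1, Theorem 2].

### C. Network-to-Scalar Reduction

Theorem 1 compares incentives. To compare the equilibria themselves, we impose the following condition.

**Assumption 2.** Every $\phi_i$ is positive, continuous and log-concave on $I$. Every agent has $\beta_i>0$ and $\xi_i>1$.

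A *threshold vector of length $L$* is a nondecreasing family $-1=\tau_0\le\dots\le\tau_L=1$. For $L=\infty$, the indices are $0,1,2,\dots$, followed by the formal symbols $\dots,L-2,L-1,L$. The vector is *proper* if it is strictly increasing and, when $L=\infty$, its two tails have the same limit.

Under Assumption 2, $\Gamma_i$ has exactly one interval equilibrium with $L$ bins for each $L\in\{1,2,\dots,\infty\}$. Such scalar results are known [6], [8], and this one is the case $H=0$ of Appendix C. Following [1], we call this equilibrium a *credible code*. We write $\tau^0_{i,L}$ for its threshold vector and $q_{i,L}$ for the map from a type to the mean of its bin. Our main result is the following.

**Theorem 2 (Decoupling with dependent opinions).** *There are absolute constants $c_0,C_0>0$ such that the following hold under Assumptions 1 and 2.*

*i) **All equilibria.** Let $\varepsilon>0$. In every PBE, each sender $i$ has a finite $L_i$ such that $(x_i,\mu_i(m_i))$ almost surely lies within distance*
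$$
\frac{C_0\,\varepsilon}{\underline w(1-\theta_i)^2}
$$
*of the graph of $q_{i,L_i}$.*

*ii) **One-to-one correspondence.** Suppose that $H\in C^2$ and*
$$
\bar\varepsilon\le c_0\,\underline w\,\min_i\theta_i(1-\theta_i). \tag{11}
$$
*For every $\boldsymbol L\in\{1,2,\dots,\infty\}^N$ there is exactly one interval PBE in which each sender $i$ uses $L_i$ bins. It is given by proper threshold vectors $\tau_i$, and*
$$
\|\tau_i-\tau^0_{i,L_i}\|\le\frac{16\,\varepsilon}{\underline w(1-\theta_i)}. \tag{12}
$$

*Proof.* See Appendices A–D. ∎

Part i) allows randomized and non-monotone encoders, and with (6) it describes the whole equilibrium outcome. Part ii) shows that the product structure of the set of interval equilibria is preserved exactly. Each sender's resolution can be chosen independently of the others, even when its bins are far narrower than $\varepsilon$.

## IV. Limits of the Reduction

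When all $\xi_i\ge2$, the right side of (11) has order $\underline w/\max_i\xi_i$, and that of (12) has order $\varepsilon/\underline w$. One family of examples attains both orders.

Take $N=3$, a weight $0<w\le1/2$, common inertia $\alpha\in[1/2,1)$, persuasive agents, and
$$
w_{21}=w,\qquad w_{23}=1-w,\qquad w_{12}=w_{32}=1.
$$
Then $\underline w=w$, all $\xi_i\ge2$, and the largest is $\xi_1=1/\theta$, where $\theta=(1-\alpha)w$. For $0<\eta\le1/2$ let
$$
p(\boldsymbol x)=\tfrac18\big[1-\eta(x_1^2-\tfrac13)x_2x_3\big].
$$
These opinions are uniform and pairwise independent. With uniform $\phi_i$, both $\varepsilon$ and $\bar\varepsilon$ lie between positive absolute multiples of $\eta$.

**Proposition 1 (Optimal orders).** *In this family:*

*i) If $\eta\ge16w/\xi_1$, there is no interval PBE with $3\le L_1<\infty$ and $L_3=1$.*

*ii) If (11) holds, the interval PBE with $\boldsymbol L=(3,1,1)$ satisfies $\|\tau_1-\tau^0_{1,3}\|>\eta/(64w)$.*

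*Proof.* Let agent 3 use one bin, and let agent 1 report a bin with mean $r$ and second moment $v$. Since $\mathbb E[x_3\mid x_1,x_2]=-\eta(x_1^2-\frac13)x_2/3$,
$$
z_2=\theta r+Qx_2,\qquad Q=\alpha-B(v-\tfrac13),\qquad B=\tfrac13(1-\alpha)(1-w)\eta.
$$
Here $B\le1/12$, so $Q\ge4/9$. Type $x$ of agent 1 has loss $(\theta r-x)^2+Q^2/3$.

For adjacent bins $(a,t)$ and $(t,c)$ we have $v'-v=\frac23(r'-r)(a+t+c)$. Let $\bar Q$ be the average of their values of $Q$. Indifference at $t$ reads
$$
\Big(1-\frac\theta2+\omega\Big)t=\Big(\frac\theta4-\omega\Big)(a+c),\qquad
\omega=\frac{2B\bar Q}{9\theta}>\frac{\eta}{64w}. \tag{13}
$$

In case i), $\omega>\theta/4$ at every threshold. At the first interior threshold $a+c<0$, so that threshold is positive. At the last one $a+c>0$, so it is negative. This contradicts their order.

In case ii), uniqueness and the symmetry $x_1\mapsto-x_1$ force thresholds $\pm t$. Then (13) gives $t=(\theta-4\omega)/(4-\theta)$. The credible code has $t=\theta/(4-\theta)$, and the difference exceeds $\omega$. ∎

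Here a message also changes the variance of the receiver's update, which resembles the risk effect of [16]. The next example uses the extreme-versus-moderate messages of [15].

**Proposition 2 (Non-interval equilibria).** *Under Assumption 2, non-interval PBE can exist for arbitrarily small $\bar\varepsilon>0$, with different messages inducing different updates.*

*Proof.* Take the complete graph on three persuasive agents, with weights $1/2$ and zero inertia. Let $p=(1+\eta x_1x_2)/8$, where $\eta>0$ is small. Agents 2 and 3 use one bin, and agent 1 reports whether $|x_1|>t$.

The two reports have second moments $v=t^2/3$ and $v'=(1+t+t^2)/3$. A report with second moment $v$ induces $z_2=\eta vx_2/2$ and $z_3=0$, and gives type $x$ the loss $2x^2+\eta^2(v^2/12-vx^2/3)$. So the outer report is preferred exactly when $x^2>(v+v')/4$. Equilibrium holds when $10t^2-t-1=0$, that is, at $t=(1+\sqrt{41})/20$. ∎

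## V. Binary Signaling under Affiliation

Proposition 1 shows that three-bin codes can be fragile when exaggeration is large. Under positive dependence, two-bin codes survive up to a level that does not involve the network. Call the prior *smoothly affiliated* if the $\phi_i$ are positive and continuous, $H\in C^2$, and $\partial_i\partial_jH\ge0$ for $i\ne j$.

We use the FKG inequality in the following form [18]. If a probability measure has density proportional to $e^H$ with respect to a product of measures on $I$, and $H$ is supermodular, then bounded nondecreasing functions have nonnegative covariance.

**Theorem 3 (Sharp threshold for two-bin equilibria).**

*i) If the prior is smoothly affiliated and $\varepsilon\le1$, then on every network each $\boldsymbol L\in\{1,2\}^N$ is realized by an interval PBE.*

*ii) For every $\varepsilon>1$ there is a two-agent game with a smoothly affiliated prior of coefficient $\varepsilon$ in which no PBE has agent 1 using a two-bin interval encoder.*

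*Proof.* i) Give each two-bin sender a threshold $t_i\in I$. Let $\nu,\nu'$ be $\phi_i$ conditioned on $[-1,t_i]$ and $[t_i,1]$, with a unit mass for a degenerate interval. The covariance in (10) is nonnegative by the FKG inequality. So $\psi$ is strictly increasing, which gives $\Delta_k>0$ and hence $|\bar z_k|<1$. By (8), $J_i(x,\nu)-J_i(x,\nu')$ has the sign of $x-G_i(x;\boldsymbol t)$, where
$$
G_i(x;\boldsymbol t)=\frac{\sum_k\mathbb E[\Delta_k\bar z_k\mid x_i=x]}{\sum_k\mathbb E[\Delta_k\mid x_i=x]}\in(-1,1). \tag{14}
$$
This is the mean of $\bar z_k$ under the measure on pairs $(k,\boldsymbol x_{-i})$ proportional to $\Delta_ke^{H(x,\boldsymbol x_{-i})}\prod_{j\ne i}\phi_j$. Therefore $\partial_xG_i=\operatorname{Cov}(\bar z_k,\partial_iH)\le\varepsilon\le1$, and $x-G_i$ is nondecreasing in $x$.

The map $\boldsymbol t\mapsto(G_i(t_i;\boldsymbol t))_i$ is continuous by dominated convergence. By Brouwer's theorem it has a fixed point, which is interior. At that point (4) holds.

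ii) Let $w_{12}=w_{21}=1$, $\beta_1>0$, $H=\varepsilon x_1x_2$, and let $\phi_1$ be uniform. An equilibrium threshold $t$ of agent 1 must satisfy
$$
(x-t)\big(x-G_1(x;t)\big)\ge0\qquad\text{for all }x\in I. \tag{15}
$$
After cancelling $1-\alpha_2$ in (14), $G_1$ is jointly continuous in $x,t\in I$, in $\alpha_2\in[0,1]$, and in the measure $\phi_2$ with the weak topology. By compactness, it suffices to show that (15) has no solution $t\in I$ in the limit where $\alpha_2=1$ and $\phi_2$ is uniform on $\{-1,1\}$.

Let $\Lambda(h)=h\coth(\varepsilon h)-1/\varepsilon$, the mean of the density proportional to $e^{\varepsilon x}$ on $[-h,h]$. It is strictly increasing, with $\Lambda(0)=0$. Given $x_2=\pm1$, the posterior means of the two bins differ by $1\mp R(t)$, where
$$
R(t)=\Lambda\big(\tfrac{1+t}2\big)-\Lambda\big(\tfrac{1-t}2\big)
$$
has the sign of $t$. Hence $G_1(0;t)=-R(t)$, and for $t\ne0$ condition (15) fails at $x=0$. For $t=0$ we have $G_1(x;0)=\tanh(\varepsilon x)$, and (15) fails for small $x>0$. ∎

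## VI. Conclusion

The scalar reduction of [1] extends beyond independent opinions. With log-concave factors and persuasive senders whose exaggeration factors exceed one, it describes every equilibrium up to an error linear in the dependence. Under (11), it also indexes the interval equilibria exactly.

We do not claim that the dependence of the bounds on $1-\theta_i$ is optimal. All results concern the stage game. Quantized updates generally produce nonsmooth opinion distributions, so re-deriving the codes in later periods needs further work.

## Appendix

Assumption 2 holds throughout.

### A. Bins of a Log-Concave Density

Fix $\phi=\phi_i$, with distribution function $\Phi$. Let $\nu_{a,b}$ be $\phi$ conditioned on $[a,b]$, with $\nu_{a,a}=a$, and let $r(a,b)$ be its mean.

Write $\nu\prec\nu'$ if $\nu\ne\nu'$ and the support of $\nu$ lies weakly to the left of that of $\nu'$. In that case $D(\nu,\nu')=d:=r'-r>0$. The difference of the two distribution functions, divided by $d$, is the density of a probability measure $\lambda=\lambda(\nu,\nu')$, and
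$$
(\nu'-\nu)(f)=d\,\lambda(f'). \tag{16}
$$
For $a\le b\le c$ put $\lambda_{a,b,c}=\lambda(\nu_{a,b},\nu_{b,c})$, with $\lambda_{b,b,b}=b$.

For a threshold vector $\tau$, write $\nu_\ell=\nu_{\tau_{\ell-1},\tau_\ell}$, let $r_\ell$ be its mean, and put $\lambda_\ell=\lambda_{\tau_{\ell-1},\tau_\ell,\tau_{\ell+1}}$. Let $\nu^\tau(u)$ be the conditional law on the bin containing $u$. If $L=\infty$ and the tails have different limits, the gap between them counts as a bin.

**Lemma 1.**

*i) The mean $r(a,b)$ is increasing in both arguments, and $(a,b)\mapsto\nu_{a,b}$ is 1-Lipschitz.*

*ii) The map $(a,b,c)\mapsto\lambda_{a,b,c}$ is 3-Lipschitz, and $D(\lambda_{a,b,c},b)\le r(b,c)-r(a,b)$.*

*iii) For threshold vectors of equal length, $\int D(\nu^\tau(u),\nu^{\tau'}(u))\phi(u)\,du\le2\|\tau-\tau'\|$.*

*Proof.* i) For $V$ uniform on $[0,1]$, the variable $X=\Phi^{-1}((1-V)\Phi(a)+V\Phi(b))$ has law $\nu_{a,b}$. The function $\phi\circ\Phi^{-1}$ is concave, because its right derivative $(\log\phi)'_+\circ\Phi^{-1}$ is nonincreasing. Thus $\partial_aX,\partial_bX\ge0$ and
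$$
\partial_aX+\partial_bX=\frac{(1-V)\phi(a)+V\phi(b)}{\phi(X)}\le1.
$$

ii) By continuity, assume $a<b<c$. Represent $X\sim\nu_{a,b}$ and $X'\sim\nu_{b,c}$ as above. For $Z=X'-b$ or $Z=b-X$, part i) gives $\mathbb E(Z-s)^+\le\mathbb EZ\cdot\mathbb P(Z>s)$ for $s\ge0$. Integration gives $\mathbb EZ^2\le2(\mathbb EZ)^2$, so
$$
\mathbb E(X-b)^2+\mathbb E(X'-b)^2\le2d^2.
$$
Let $f'$ be 1-Lipschitz, with $f(b)=f'(b)=0$. Then $\lambda(f')=\mathbb E[f(X')-f(X)]/d$ has absolute value at most $d$. This proves the distance bound.

Now hold $f$ fixed and move $(a,b,c)$ at speed at most one. At the given point, the numerator has speed at most $\mathbb E|X'-b|+\mathbb E|X-b|=d$, and the denominator has speed at most 2. So the ratio has speed at most 3. Adding a constant to $f'$ does not change this speed, which proves the Lipschitz bound.

iii) First take finite, strictly increasing vectors, and move linearly from $\tau$ to $\tau'$ in unit time. The measure assigned to $u$ moves at speed at most $\|\tau-\tau'\|$, except for a jump of size $r_{\ell+1}-r_\ell$ when the $\ell$th threshold crosses $u$. Averaged over $u$, the jumps contribute at rate at most
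$$
\|\tau-\tau'\|\sum_\ell\phi(\tau_\ell)(r_{\ell+1}-r_\ell),
$$
where the sum is evaluated at the current vector. For a bin $[a,b]$ with mean $r$,
$$
\phi(a)(r-a)+\phi(b)(b-r)=(\Phi(b)-\Phi(a))(\partial_ar+\partial_br)\le\Phi(b)-\Phi(a).
$$
Adding over the bins shows that the sum is at most 1. General vectors follow by truncation, approximation and dominated convergence. ∎

### B. The Indifference Function

**Lemma 2.** *There is an absolute constant $C$ with the following property. Suppose that $K:=C\bar\varepsilon/\underline w\le1$. For each sender $i$ and any encoders of the others, there is a function $G_i(x,\nu,\nu',\lambda)\in(-1,1)$ of a point and three probability measures on $I$ such that:*

*i) If $\nu\prec\nu'$ and $\lambda=\lambda(\nu,\nu')$, then $J_i(x,\nu)-J_i(x,\nu')$ has the sign of $x-G_i$.*

*ii) The difference $G_i-\chi_i(\bar r)$ is $K$-Lipschitz for the maximum of the distances between its arguments. If the other encoders are given by threshold vectors of fixed lengths, these vectors may be included among the arguments.*

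*Proof.* For a function $F$ of several metric arguments, let $\|F\|_*$ be $\sup|F|$ plus the sum of its Lipschitz constants in the individual arguments. Each of these quantities is taken uniformly over any further parameters. This norm is submultiplicative, and $\|1/F-1\|_*\le2\|F-1\|_*$ whenever $\|F-1\|_*\le1/2$. In this proof, $O(t)$ denotes a function whose norm is at most an absolute constant times $t$. Put $\kappa=\bar\varepsilon/\underline w$, which is small if $C$ is large.

Fix $k\in A_i$ and let $U=S_k\cup\{k\}$, so that $|U|\le2/\underline w$. Let $g(\boldsymbol x_U)$ be the integral of $e^H$ against $\prod_{j\notin U}\phi_j$, scaled so that $g(\boldsymbol 0)=1$. Differentiation under the integral gives
$$
|\partial_jg|\le\varepsilon g,\qquad|\partial_i\partial_jg|\le(\sup|\partial_i\partial_jH|+\varepsilon^2)g.
$$
Treat $x_k$ as a parameter and the $x_j$, $j\in S_k$, as arguments. Then
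$$
g=1+O(\kappa),\qquad\partial_ig=O(\bar\varepsilon),\qquad Y:=\sum_jw_{kj}x_j=O(1).
$$

Let $\nu[f]$ denote the integral of $f$ with $x_i\sim\nu$ and $x_j\sim\pi_j$ independently for $j\in S_k\setminus\{i\}$. As a function of $\nu$ and the $\pi_j$, it has norm at most $\|f\|_*$. If the $\pi_j$ are the reference posteriors of the other messages, then
$$
z_k(\nu)=\alpha_kx_k+(1-\alpha_k)\widehat Y(\nu),\qquad
\widehat Y(\nu)=\frac{\nu[Yg]}{\nu[g]}=\nu[Y]+O(\kappa).
$$
For arbitrary $\nu,\nu',\lambda$ define
$$
a_k=(1-\alpha_k)\frac{w_{ki}\lambda[g]+\lambda[Y\partial_ig]-\widehat Y(\nu)\lambda[\partial_ig]}{\nu'[g]}=\widetilde w_{ki}\big(1+O(\kappa)\big)>0.
$$
In the situation of i), apply (16) to $(Y-\widehat Y(\nu))g$, whose integral $\nu[\cdot]$ is zero. This gives $\Delta_k=d\,a_k$. By (8), part i) holds for
$$
G_i=\frac{\sum_k\mathbb E[a_k\bar z_k\mid x_i=x]}{\sum_k\mathbb E[a_k\mid x_i=x]}.
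$$

Since $\xi_i>1$, some $k\in A_i$ has $\widetilde w_{ki}<1$. Its update puts positive weight on a coordinate other than $x_i$, whose posterior is almost surely carried by $(-1,1)$. For this $k$ we have $|\bar z_k|<1$ almost surely, so $|G_i|<1$.

It remains to prove ii). Given $x_i=x$, the vector $\boldsymbol u=\boldsymbol x_{U\setminus\{i\}}$ has a density $\varrho_k\propto g(x,\boldsymbol u)$ relative to the reference prior. As a function of $x$ with parameter $\boldsymbol u$, it is $1+O(\kappa)$. Therefore
$$
a_k\varrho_k=\widetilde w_{ki}(1+O(\kappa)),
$$
$$
a_k\bar z_k\varrho_k=\widetilde w_{ki}\Big(\alpha_kx_k+\widetilde w_{ki}\bar r+\sum_{j\in S_k\setminus\{i\}}\widetilde w_{kj}\operatorname{mean}(\pi_j)+O(\kappa)\Big).
$$
Substitute $\pi_j=\nu_j^{m_j}$ and average under the reference law. The explicit terms in the last bracket average to $\widetilde w_{ki}\bar r+b_{ki}$, whatever the other encoders are. The remainders stay $O(\kappa)$.

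For threshold encoders, $\pi_j=\nu^{\tau_j}(u_j)$. By Lemma 1 iii), the Lipschitz constant of an averaged remainder in $\tau_j$ is at most twice its former constant in $\pi_j$. So the remainders are also $O(\kappa)$ with the $\tau_j$ as arguments. Summing over $k$ and using (5), we obtain
$$
G_i=\frac{\chi_i(\bar r)+O(\kappa)}{1+O(\kappa)}=\chi_i(\bar r)+O(\kappa).\qquad∎
$$

### C. Proof of Theorem 2 ii)

Choose $c_0\le1$ so that (11) implies $K\le\theta_i(1-\theta_i)/6$ for all $i$. Condition (11) then also gives $\varepsilon\le\underline w/4$. We omit the sender's index where possible.

For any encoders of the others, the map $t\mapsto G(t,t,t,t)$ has Lipschitz constant at most $\theta+K<1$ and takes values in $(-1,1)$. It therefore has a unique fixed point $t^*$, which is interior.

*Step 1: Every interval PBE has proper threshold vectors.* This is clear for a sender with finitely many bins. Otherwise, some sequence of distinct bins shrinks to a point $t$. For two of these bins, with laws $\nu\prec\nu'$ and types $x,x'$ in them, (4) gives
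$$
x\le G(x,\nu,\nu',\lambda),\qquad x'\ge G(x',\nu,\nu',\lambda),\qquad\lambda=\lambda(\nu,\nu').
$$
Passing to the limit gives $t=t^*$. Thus bins accumulate only at $t^*$.

Suppose that only finitely many bins lie to the left of $t^*$. The last of them is $(a,t^*)$ for some $a<t^*$. By (4), type $t^*$ weakly prefers it to the bins approaching from the right. Put $d=t^*-r(a,t^*)>0$. Passing to the limit and using Lemmas 1 ii) and 2 ii),
$$
t^*\le G(t^*,\nu_{a,t^*},t^*,\lambda_{a,t^*,t^*})\le t^*-(\theta/2-K)d<t^*,
$$
a contradiction. The right side is treated in the same way. So the bins are locally finite away from $t^*$ and accumulate there from both sides. Since they have total length 2, they form a proper vector of length $\infty$.

*Step 2: Equilibria are fixed points.* Fix $\boldsymbol L$. For a profile $\boldsymbol\tau$ of threshold vectors and each interior index $\ell$ of sender $i$, define
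$$
T_{i,\ell}(\boldsymbol\tau)=G_i(\tau_\ell,\nu_\ell,\nu_{\ell+1},\lambda_\ell;\boldsymbol\tau_{-i}),
$$
and keep the endpoints at $\pm1$. In an interval PBE, type $\tau_\ell$ is indifferent between its two adjacent bins by (4). Hence $T\boldsymbol\tau=\boldsymbol\tau$.

Conversely, let $\boldsymbol\tau$ be a proper fixed point. Since $K<1$, the function $x-G(x,\nu_\ell,\nu_{\ell+1},\lambda_\ell)$ is strictly increasing in $x$. So $J(x,\nu_\ell)-J(x,\nu_{\ell+1})$ has the sign of $x-\tau_\ell$. The loss of a type therefore decreases along the bins up to its own bin, and increases afterwards. For $L=\infty$, the losses along both tails have the same limit by (7), so this comparison passes through the accumulation point. Thus (4) holds.

*Step 3: There is exactly one fixed point, and it is proper.* By Lemmas 1 and 2, $T_{i,\ell}$ has Lipschitz constant at most $\theta_i+3K\le(1+\theta_i)/2<1$.

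We check that $T$ keeps thresholds in order. Let $\ell$ and $\ell+1$ be interior indices, and put $R=r_{\ell+2}-r_\ell$. Each of $\tau_{\ell+1}-\tau_\ell$, $D(\nu_\ell,\nu_{\ell+1})$ and $D(\nu_{\ell+1},\nu_{\ell+2})$ is at most $R$. By Lemma 1 ii),
$$
D(\lambda_\ell,\lambda_{\ell+1})\le(r_{\ell+1}-r_\ell)+(\tau_{\ell+1}-\tau_\ell)+(r_{\ell+2}-r_{\ell+1})\le2R.
$$
Hence
$$
T_{i,\ell+1}-T_{i,\ell}\ge(\theta_i/2-2K)R\ge\theta_iR/6. \tag{17}
$$
Also $|T_{i,\ell}|<1$. So $T$ is a contraction of the complete metric space of profiles of threshold vectors of lengths $\boldsymbol L$, and it has a unique fixed point.

At the fixed point, all interior thresholds lie in $(-1,1)$. If $\tau_\ell=\tau_{\ell+1}$, then (17) gives $r_\ell=r_{\ell+2}$, and hence $\tau_{\ell-1}=\tau_{\ell+2}$. This equality spreads to an endpoint in finitely many steps, which is impossible. For $L=\infty$, the limit of either tail solves $t=G(t,t,t,t)$, so both limits equal $t^*$. The fixed point is therefore proper.

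*Step 4: Distance to the credible code.* For $H=0$, the map $T$ reduces to
$$
T^0(\tau)_\ell=\chi\big((r_\ell+r_{\ell+1})/2\big).
$$
This is a $\theta$-contraction whose fixed point $\tau^0$ is the credible code. Hence every threshold vector of the same length satisfies
$$
\|\tau-\tau^0\|\le\frac{\|\tau-T^0\tau\|}{1-\theta}. \tag{18}
$$
At the PBE, apply (7) with $x=\tau_\ell$ and $D(\nu_\ell,\nu_{\ell+1})=r_{\ell+1}-r_\ell$. Indifference gives $\|\tau-T^0\tau\|\le16\varepsilon/\underline w$, and (12) follows. ∎

### D. Proof of Theorem 2 i)

We take $C_0=2432$. The claim is trivial if $\varepsilon>\underline w/4$, so assume otherwise and put $\gamma=16\varepsilon/\underline w$. Fix a sender and omit its index. Probabilities refer to the reference prior, which has the same null sets as the true one. Let $x^*$ be the fixed point of $\chi$.

*Step 1: Messages with separated means are almost sorted.* Take two messages in $\mathcal M$ with posteriors $\nu,\nu'$ and $d=r'-r\ge8\gamma$. Let $X\sim\nu$, $X'\sim\nu'$ and $D=D(\nu,\nu')$. By (4) and (7),
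$$
X\le\chi(\bar r)+\gamma D/d,\qquad X'\ge\chi(\bar r)-\gamma D/d.
$$
Thus $X-X'\le D/4$ under any coupling, and
$$
D\le\mathbb E|X'-X|=d+2\mathbb E(X-X')^+\le d+D/2.
$$
So $D\le2d$, which gives
$$
X\le\chi(\bar r)+2\gamma,\qquad X'\ge\chi(\bar r)-2\gamma. \tag{19}
$$
Taking means, we obtain
$$
(1-\theta)|\bar r-x^*|=|\bar r-\chi(\bar r)|\le d/2+2\gamma. \tag{20}
$$

*Step 2: The means form small clusters.* Put two values of $\mu$ on $\mathcal M$ in the same cluster if they are joined by a finite chain of such values with steps smaller than $8\gamma$. The clusters lie in disjoint intervals at mutual distance at least $8\gamma$, so there are finitely many.

Suppose that a cluster has diameter greater than $16\gamma$. Starting from any member $r$, some chain reaches a member whose distance from $r$ lies in $[8\gamma,16\gamma)$. Then (20) gives $|r-x^*|\le18\gamma/(1-\theta)$. Hence every cluster has diameter at most $36\gamma/(1-\theta)$. Put $\eta=38\gamma/(1-\theta)$.

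*Step 3: The clusters give an approximate fixed point.* Discard the clusters of probability zero, and number the rest $1,\dots,L$ from left to right. Let $\hat r_\ell$ be the mean of $x$ given cluster $\ell$. It lies in the closed convex hull of that cluster. Define a threshold vector $t$ by
$$
t_0=-1,\qquad t_L=1,\qquad t_\ell=\chi\big((\hat r_\ell+\hat r_{\ell+1})/2\big)\quad(0<\ell<L).
$$
By (19) and Step 2, the types that use cluster $\ell$ lie in $[t_{\ell-1}-\eta,t_\ell+\eta]$. It follows that almost every type in $(t_{\ell-1}+\eta,t_\ell-\eta)$ uses cluster $\ell$ with probability one.

Write $a=t_{\ell-1}$ and $b=t_\ell$. We claim that
$$
|\hat r_\ell-r(a,b)|\le3\eta. \tag{21}
$$
This is immediate if $b-a\le2\eta$. Otherwise, the law of $x$ given the cluster has density proportional to $f\phi$, where $0\le f\le1$, $f=1$ on $(a+\eta,b-\eta)$, and $f=0$ outside $[a-\eta,b+\eta]$.

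Replace $f$ by the indicator of $[a+\eta,b+\eta]\cap I$. This cannot decrease the mean of $\min(x,b-\eta)$, since it removes mass where that function is lowest and adds mass where it is maximal. By Lemma 1 i),
$$
\hat r_\ell\le2\eta+r\big(a+\eta,\min(b+\eta,1)\big)\le r(a,b)+3\eta.
$$
The lower bound is symmetric, which proves (21).

*Step 4: Comparison with the credible code.* By (21), $\|t-T^0t\|\le3\theta\eta$. By (18), $t$ is within $3\theta\eta/(1-\theta)$ of the threshold vector of the $L$-bin credible code.

A type that uses cluster $\ell$ is therefore within $\eta+3\theta\eta/(1-\theta)$ of bin $\ell$ of that code. By Step 2, (21) and Lemma 1 i), its decoded value $\mu(m)$ is within $4\eta+3\theta\eta/(1-\theta)$ of the mean of that bin. Both distances are at most
$$
\frac{4\eta}{1-\theta}=\frac{2432\,\varepsilon}{\underline w(1-\theta)^2}.\qquad∎
$$
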